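\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\xsr}{X^{\mathrm{sr}}}

\title{The Differential Equation of Nesterov's Method:\\ Short Proofs for Restarting and for the Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Su, Boyd and Cand\`es that Nesterov's ordinary differential equation (ODE), restarted whenever its speed stops growing, converges linearly on smooth strongly convex functions. A single inequality between the current gradient and the current velocity replaces all the small-time estimates of earlier proofs. A separate argument shows that the restarting time is at most $24/\sqrt{\mu}$, where $\mu$ is the strong convexity parameter, which proves a conjecture of those authors. We also give a direct proof of their theorem that the ODE is the limit of Nesterov's scheme, with an error bound of optimal order.
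\end{abstract}

\section{Introduction}
Consider the problem
\[
\mbox{minimize}\quad f(x)
\]
over $x\in\R^n$, where $f$ is convex and $\nabla f$ is $L$-Lipschitz. Given a step size $s>0$ and a point $y_0=x_0$, the accelerated method of \citet{nesterov} computes
\begin{equation}\label{eq:scheme}
x_k=y_{k-1}-s\nabla f(y_{k-1}),\qquad y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1}).
\end{equation}
\citet{sbc} proposed to study this method through the ODE
\begin{equation}\label{eq:ode}
\ddot X+\frac3t\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad \dot X(0)=0.
\end{equation}
They proved that \eqref{eq:ode} is well posed and is the limit of \eqref{eq:scheme} as $s\to0$ (their Theorems 1 and 2). The statement they call their main result, Theorem 10, concerns $\mu$-strongly convex $f$. If the ODE is started afresh each time the speed $\norm{\dot X}$ stops increasing, then the objective converges to its minimum at a linear rate.

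Speed restarting has since been carried to other systems. The closest work is \citet{mp}, which adds Hessian-driven damping, weakens strong convexity to quadratic growth, and improves the constants. \citet{gmp} treat constant coefficients, and \citet{mgp} delay the restart. In contrast, \citet{bao} show that the gradient restart of \citet{oc} may never be triggered. The proofs of Theorem 10 known to us are those in \citet{sbc}, \citet{mp} and \citet{mgp}. All three rest on the same small-time estimates. For \eqref{eq:ode}, all three give an upper bound on the restarting time that is exponential in $L/\mu$.

In this paper we prove Theorem 10 at full strength without those estimates. The limit theorem, which gives \citet{sbc} its title, could equally be called its main theorem, so we prove that as well. No result of these papers is assumed. Each proof comes from one observation.

\subsection{Comparing with the Current Gradient}\label{sec:idea}
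Multiplying \eqref{eq:ode} by $t^3$ and integrating gives
\begin{equation}\label{eq:average}
-\frac4t\dot X(t)=\frac4{t^4}\int_0^t u^3\nabla f(X(u))\dd u.
\end{equation}
The right-hand side is a weighted average of past gradients. Earlier proofs compare it with the \emph{initial} gradient $\nabla f(x_0)$. They control the remainder by $M(t)=\sup_{0<u\le t}\norm{\dot X(u)}/u$, bound $M$ by a bootstrap, and deduce estimates of the speed. They then expand $\langle\dot X,\ddot X\rangle$ term by term to find an interval on which it is positive. See Lemmas 11, 12 and 25 of \citet{sbc} and Section 3 of \citet{mp}.

We compare the average with the \emph{current} gradient $\nabla f(X(t))$. Until the restart, the current speed is by definition the largest speed so far, so it bounds the remainder directly. None of the steps just listed is needed. The lower bound on the restarting time also improves, from $0.8/\sqrt L$ in \citet{sbc} and $\sqrt{1.2/L}$ in \citet{mp} to $\sqrt{5/L}$.

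\subsection{Removing the Singularity}
To pass from \eqref{eq:scheme} to \eqref{eq:ode}, \citet{sbc} truncate the coefficient $3/t$ near zero, compare the iterates with an Euler scheme for the truncated ODE, and remove the truncation by compactness. However, one more integration of \eqref{eq:average} gives
\begin{equation}\label{eq:volterra}
X(t)=x_0-\int_0^tK(t,u)\nabla f(X(u))\dd u,\qquad
K(t,u)=\int_u^t\frac{u^3}{w^3}\dd w=\frac u2\Big(1-\frac{u^2}{t^2}\Big),
\end{equation}
and this kernel is not singular. Passing to an integral equation is a standard route to well-posedness \citep[see e.g.][Lemma 2.2]{mw}. What we add is that \eqref{eq:scheme} can be summed twice in closed form, and that the result is a quadrature rule for \eqref{eq:volterra}.

\subsection{Outline and Notation}
Section \ref{sec:derivation} states the well-posedness and limit theorems, which are proved in the appendices. Section \ref{sec:restart} treats restarting. The proof of linear convergence is in Section \ref{sec:proof}, and the optional Section \ref{sec:sharp} improves its constants.

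We write $\mathcal S_{\mu,L}$ for the set of $\mu$-strongly convex functions on $\R^n$ with $L$-Lipschitz gradient, and put $\kappa=L/\mu\ge1$. Such a function has a minimizer $x^\star$, with value $f^\star$, and satisfies the standard inequalities
\begin{equation}\label{eq:pl}
2\mu(f(x)-f^\star)\le\norm{\nabla f(x)}^2,\qquad f(x)-f^\star\le\frac L2\norm{x-x^\star}^2.
\end{equation}

\section{Derivation}\label{sec:derivation}
The following statements contain Theorems 1 and 2 of \citet{sbc}. Neither needs convexity.

\begin{theorem}\label{thm:exist}
If $\nabla f$ is $L$-Lipschitz, then for each $x_0\in\R^n$ the problem \eqref{eq:ode} has exactly one solution $X$ in $C^2((0,\infty);\R^n)\cap C^1([0,\infty);\R^n)$.
\end{theorem}

\begin{theorem}\label{thm:limit}
If $\nabla f$ is $L$-Lipschitz, then for each $b>0$ there is a constant $C=C(f,x_0,b)$ such that, for all $s>0$,
\[
\max_{0\le k\le b/\sqrt s}\norm{x_k-X(k\sqrt s)}\le C\sqrt s.
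\]
\end{theorem}

The original theorem asserts that this maximum tends to zero. The order $\sqrt s$ cannot be improved: for $f(x)=x$ on $\R$ we have $X(t)=x_0-t^2/8$, while $x_k=x_0-s(k^2+5k+2)/8$ for $k\ge1$. The distance between the scheme and the ODE is also estimated by \citet{wang}, as we recall with an extra logarithmic factor.

\section{Restarting}\label{sec:restart}
In this section $f\in\mathcal S_{\mu,L}$. We assume $x_0\ne x^\star$, since otherwise the trajectory is constant.

\subsection{The Speed Restarting Scheme}
Let $X$ solve \eqref{eq:ode}. Following \citet{sbc}, define the restarting time
\[
T=\sup\big\{t>0:\ \langle\dot X(u),\ddot X(u)\rangle>0\ \text{ for all }u\in(0,t)\big\}.
\]
By \eqref{eq:average} and then \eqref{eq:ode}, both $\dot X(t)/t$ and $\ddot X(t)$ tend to $-\nabla f(x_0)/4\neq0$ as $t\to0$. Hence $T\in(0,\infty]$, and the speed is positive and increasing on $(0,T)$.

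We call the piece of $X$ up to time $T$ a \emph{run}. The restarted trajectory $\xsr$ is a concatenation of runs. The first starts at $x_0$. Each later one solves \eqref{eq:ode} from the endpoint of its predecessor, with the clock and the velocity reset to zero. Here is Theorem 10 of \citet{sbc}.

\begin{theorem}\label{thm:main}
There are $c_1,c_2>0$, depending on $\kappa$ alone, such that for all $f\in\mathcal S_{\mu,L}$ and $t\ge0$,
\[
f(\xsr(t))-f^\star\le c_1\e{-c_2t\sqrt L}\,(f(x_0)-f^\star)\le\frac{c_1L\norm{x_0-x^\star}^2}{2}\,\e{-c_2t\sqrt L}.
\]
\end{theorem}

\subsection{Proof of Linear Convergence}\label{sec:proof}
We bound the length of a run on both sides and show that each run shrinks the error by a fixed factor. This plan, and the logarithmic integral in Step 3, are due to \citet{sbc}. The new ingredient is the following inequality.

\begin{lemma}\label{lm:key}
For every finite $t\in(0,T]$,
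\[
\Big\|\nabla f(X(t))+\frac4t\dot X(t)\Big\|\le\frac{Lt}5\norm{\dot X(t)}.
\]
\end{lemma}

\begin{proof}
The speed increases on $[0,t]$, so $\norm{X(t)-X(u)}\le(t-u)\norm{\dot X(t)}$ for $0\le u\le t$. By \eqref{eq:average}, the left-hand side equals
\[
\Big\|\frac4{t^4}\int_0^tu^3\big(\nabla f(X(t))-\nabla f(X(u))\big)\dd u\Big\|
\le\frac{4L\norm{\dot X(t)}}{t^4}\int_0^tu^3(t-u)\dd u=\frac{Lt}5\norm{\dot X(t)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\tau=\sqrt{5/L}$ and $\Delta(t)=f(X(t))-f^\star$.

\medskip\noindent\textbf{Step 1: a run lasts at least $\tau$.}
By \eqref{eq:ode}, the vector in Lemma \ref{lm:key} is $\dot X/t-\ddot X$. If $T<\infty$, then $\ddot X(T)$ is orthogonal to $\dot X(T)\ne0$. The lemma therefore gives $1/T\le LT/5$, that is, $T\ge\tau$. The same orthogonality and \eqref{eq:ode} show that $\nabla f(X(T))\neq0$, so the next run also starts away from $x^\star$.

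\medskip\noindent\textbf{Step 2: a run shrinks the error.}
Let $v=\norm{\dot X(\tau)}>0$. Since $L\tau/5=1/\tau$, the lemma gives $\norm{\nabla f(X(\tau))}\le5v/\tau=\sqrt{5L}\,v$. Thus, by \eqref{eq:pl},
\begin{equation}\label{eq:speed}
\Delta(\tau)\le 5\kappa v^2/2.
\end{equation}
The inner product of \eqref{eq:ode} with $\dot X$ reads
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dt}\Big(\Delta+\frac12\norm{\dot X}^2\Big)=-\frac3t\norm{\dot X}^2.
\end{equation}
Hence $\Delta(0)\ge\Delta(\tau)+v^2/2\ge q\,\Delta(\tau)$, where $q=1+1/(5\kappa)$.

\medskip\noindent\textbf{Step 3: a run ends in bounded time.}
While the speed increases, \eqref{eq:energy} gives $\dot\Delta\le-3\norm{\dot X}^2/t$. So $\Delta$ decreases throughout the run, and for finite $t\in[\tau,T]$ we get from \eqref{eq:speed} that
\[
3v^2\log(t/\tau)\le\Delta(\tau)-\Delta(t)\le5\kappa v^2/2.
\]
Therefore $T\le\bar T:=\tau\e{5\kappa/6}$.

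\medskip
These steps apply to every run. By Step 1, $\xsr$ is defined for all $t\ge0$. The error never increases along it, and at least $\lfloor t/\bar T\rfloor$ runs are complete at time $t$, each dividing the error by at least $q$. Thus
\[
f(\xsr(t))-f^\star\le q^{1-t/\bar T}(f(x_0)-f^\star).
\]
This is the first inequality, with $c_1=q$ and $c_2=\e{-5\kappa/6}(\log q)/\sqrt5$. The second follows from \eqref{eq:pl}.
\end{proof}

Strong convexity entered only through \eqref{eq:pl}. The proof therefore covers every $f$ with $L$-Lipschitz gradient that attains its minimum and satisfies the first inequality in \eqref{eq:pl}, the Polyak--\L ojasiewicz inequality, whether or not $f$ is convex.

The proof also applies when $3/t$ is replaced by $r/t$, for any $r>0$. With the weight $u^r$ in place of $u^3$, Lemma \ref{lm:key} becomes
\[
\Big\|\nabla f(X)+\frac{r+1}t\dot X\Big\|\le\frac{Lt}{r+2}\norm{\dot X},
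\]
and the three steps give $\tau=\sqrt{(r+2)/L}$, $q=1+1/((r+2)\kappa)$ and $\bar T=\tau\e{(r+2)\kappa/(2r)}$.

\subsection{Sharper Constants}\label{sec:sharp}
As in the earlier proofs, the constant $c_2$ above is exponentially small in $\kappa$. The loss lies in the upper bound on $T$. \citet[Section 5.2]{sbc} conjectured that $T=O(\sqrt L/\mu)$ for many, and possibly all, $f\in\mathcal S_{\mu,L}$. Since $1/\sqrt\mu\le\sqrt L/\mu$, the next result proves more than this.

\begin{theorem}\label{thm:sharp}
For every $f\in\mathcal S_{\mu,L}$ we have $\sqrt{5/L}\le T\le24/\sqrt\mu$. Moreover, Theorem \ref{thm:main} holds with $c_1=1.02$ and $c_2=1/(54\kappa)$.
\end{theorem}

For $f(x)=\lambda x^2/2$, rescaling time shows that $T=t_*/\sqrt\lambda$ for an absolute constant $t_*$. Taking $\lambda=L$ and $\lambda=\mu$, we see that both bounds on $T$ have the right order. Numerically $t_*\approx2.30$, while $\sqrt5\approx2.24$.

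The proof uses the Lyapunov function from Theorem 3 of \citet{sbc}, centered at an arbitrary point. Placing that point between $x_0$ and $x^\star$ is a familiar device \citep[see e.g.][]{nesterov13}, and discrete bounds similar to \eqref{eq:decay} below appear in \citet{fq}.

\begin{proof}
Fix $p\in\R^n$ and let $Z=X+t\dot X/2$, so that $\dot Z=-t\nabla f(X)/2$. The left-hand side of
\begin{equation}\label{eq:lyap}
t^2\big(f(X(t))-f(p)\big)+2\norm{Z(t)-p}^2\le2\norm{x_0-p}^2
\end{equation}
has derivative $2t\big(f(X)-f(p)-\langle\nabla f(X),X-p\rangle\big)$, which is nonpositive by convexity. Equality holds at $t=0$, so \eqref{eq:lyap} is true for all $t\geq0$.

Put $R=\norm{x_0-x^\star}$ and $\sigma=4/\sqrt\mu$, and take $p=x^\star$. Since $\Delta\ge\mu\norm{X-x^\star}^2/2$, for $t\ge\sigma$ we obtain $\norm{X(t)-x^\star}\le R/2$ and $\norm{Z(t)-x^\star}\le R$. It follows that $t\norm{\dot X(t)}=2\norm{Z(t)-X(t)}\le3R$. If $T\ge\sigma$, the monotonicity of the speed gives
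\[
R/2\le\norm{X(\sigma)-x_0}\le\sigma\norm{\dot X(T)}\le3R\sigma/T.
\]
Hence $T\le6\sigma=24/\sqrt\mu$ in all cases. The lower bound on $T$ is Step 1 above.

Next, fix $t>0$, put $a=\mu t^2/4$ and $\theta=a/(1+a)$, and take $p=(1-\theta)x_0+\theta x^\star$. By \eqref{eq:lyap} and strong convexity,
\begin{equation}\label{eq:decay}
\Delta(t)\le(1-\theta)\Delta(0)-\frac\mu2\theta(1-\theta)R^2+\frac{2\theta^2R^2}{t^2}=\frac{\Delta(0)}{1+a}.
\end{equation}
For $t\le T$ we have $a\le144$, so concavity gives $\log(1+a)\ge a\log(145)/144\ge a/30$. Thus $\Delta(t)\le\e{-\mu t^2/120}\Delta(0)$ during a run. A completed run has $T^2\ge\tau T$, and an unfinished run of length $u$ has $u^2\ge\tau u-\tau^2/4$. Multiplying over the runs up to time $t$ yields
\[
f(\xsr(t))-f^\star\le\e{\mu\tau^2/480}\,\e{-\mu\tau t/120}\,(f(x_0)-f^\star).
\]
Finally, $\e{\mu\tau^2/480}\le\e{1/96}<1.02$ and $\mu\tau/120\ge\sqrt L/(54\kappa)$.
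\end{proof}

\section{Discussion}
The speed restarting rule supplies the a priori bound needed for its own analysis: before a restart, no past speed exceeds the present one. Using this fact from the outset reduces linear convergence to Lemma \ref{lm:key} and the energy identity.

Two questions are not settled here. Theorem \ref{thm:sharp} gives a decay exponent of order $\mu t/\sqrt L$, whereas by \eqref{eq:decay} restarting with the fixed period $4/\sqrt\mu$ gives one of order $\sqrt\mu\,t$. We do not know whether speed restarting always attains the latter. Also, Theorems \ref{thm:main} and \ref{thm:sharp} concern continuous time, as does the original theorem. It would be useful to know whether a discrete form of Lemma \ref{lm:key} gives an equally short analysis of the restarted algorithm.

\appendix
\section*{Appendix A. Proof of Theorem \ref{thm:exist}}
This is the usual contraction argument in the weighted norm of \citet{bielecki}, included for completeness.

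A solution of \eqref{eq:ode} in the stated class satisfies \eqref{eq:average}, and hence \eqref{eq:volterra} by Fubini's theorem. Conversely, a continuous solution of \eqref{eq:volterra} is a primitive of $-t^{-3}\int_0^tu^3\nabla f(X(u))\dd u$. This function is $C^1$ for $t>0$ and is $O(t)$ at zero. So $X$ lies in the stated class, has $\dot X(0)=0$, and satisfies $(t^3\dot X)'=-t^3\nabla f(X)$, which is \eqref{eq:ode}.

Fix $b>0$, put $\lambda=\sqrt{2L}$, and give $C([0,b];\R^n)$ the complete norm $\norm X_\lambda=\max_t\e{-\lambda t}\norm{X(t)}$. The right-hand side of \eqref{eq:volterra} defines a map $\Phi$ of this space into itself. Since $0\le K(t,u)\le t-u$,
\[
\norm{\Phi X(t)-\Phi Y(t)}\le L\norm{X-Y}_\lambda\int_0^t(t-u)\e{\lambda u}\dd u\le\frac12\e{\lambda t}\norm{X-Y}_\lambda.
\]
Thus $\Phi$ is a contraction and has exactly one fixed point. The fixed points for different $b$ agree by uniqueness and define the global solution. The same proof works for the damping $r/t$ with $r>0$, whose kernel $\int_u^t(u/w)^r\dd w$ also lies in $[0,t-u]$. \qed

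\section*{Appendix B. Proof of Theorem \ref{thm:limit}}
Write $h=\sqrt s$, $t_k=kh$ and $g_k=\nabla f(y_k)$. We may assume $h\le b$, since otherwise only $k=0$ occurs.

\medskip\noindent\textbf{Summing the scheme.}
Let $w_i=(i+2)x_{i+1}-ix_i$. Up to a factor 2 and a shift of index, this is the customary auxiliary sequence of Nesterov's method \citep[see e.g.][Section 4.1]{sbc}. By \eqref{eq:scheme}, $w_0=2x_0-2sg_0$ and $w_i=w_{i-1}-s(i+2)g_i$ for $i\ge1$. Hence
\[
(i+2)x_{i+1}-ix_i=2x_0-s\sum_{j=0}^i(j+2)g_j.
\]
Multiply by $i+1$ and sum over $0\le i\le k$. The left-hand side telescopes to $(k+1)(k+2)x_{k+1}$, and we find
\[
x_{k+1}=x_0-h\sum_{j=0}^kK_{kj}\,g_j,\qquad K_{kj}=\frac{(j+2)h}2\Big(1-\frac j{k+1}\cdot\frac{j+1}{k+2}\Big).
\]
As $K_{kk}=h$ and $y_k=x_{k+1}+sg_k$, we arrive at a discrete form of \eqref{eq:volterra}:
\begin{equation}\label{eq:discrete}
y_k=x_0-h\sum_{j<k}K_{kj}\,g_j.
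\end{equation}

\medskip\noindent\textbf{Comparing the kernels.}
Let $0\le j<k\le b/h$ and $u\in[t_j,t_{j+1}]$. The numbers $j/(k+1)$, $(j+1)/(k+2)$ and $u/t_k$ all lie in $[0,1]\cap[(j-1)/k,(j+1)/k]$. So the product of the first two is within $4/k$ of the square of the third. Since also $|(j+2)h-u|\le2h$, we get
\[
|K_{kj}-K(t_k,u)|\le h+\frac u2\cdot\frac4k\le3h,\qquad 0\le K_{kj}\le t_k\le b.
\]

\medskip\noindent\textbf{Comparing the solutions.}
Let $G$ and $V$ be the maxima of $\norm{\nabla f(X)}$ and $\norm{\dot X}$ on $[0,b]$, and put $e_k=\norm{y_k-X(t_k)}$. For $j,k,u$ as above,
\[
\norm{K_{kj}\,g_j-K(t_k,u)\nabla f(X(u))}\le bL(e_j+Vh)+3Gh.
\]
Integrate over $u\in[t_j,t_{j+1}]$ and sum over $j<k$. By \eqref{eq:volterra} and \eqref{eq:discrete},
\[
e_k\le Ah+bLh\sum_{j<k}e_j,\qquad A=b(bLV+3G).
\]
Starting from $e_0=0$, induction gives $e_k\le Ah(1+bLh)^k\le A\e{Lb^2}h$. Finally, for $1\le k\le b/h$, the relation $x_k=y_{k-1}-h^2g_{k-1}$ yields
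\[
\norm{x_k-X(t_k)}\le e_{k-1}+Vh+h^2(G+Le_{k-1})\le Ch,
\]
with $C=(1+Lb^2)A\e{Lb^2}+V+bG$. \qed

\begin{thebibliography}{12}

\bibitem[Bao et~al.(2026)]{bao}
C.~Bao, L.~Chen, J.~Li, and D.~Sun.
On the nonoccurrence of gradient restart in Nesterov accelerated gradient method.
arXiv:2610.26546, 2026.

\bibitem[Bielecki(1956)]{bielecki}
A.~Bielecki.
Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires.
\emph{Bull. Acad. Polon. Sci. Cl. III}, 4:261--264, 1956.

\bibitem[Fercoq and Qu(2019)]{fq}
O.~Fercoq and Z.~Qu.
Adaptive restart of accelerated gradient methods under local quadratic growth condition.
\emph{IMA Journal of Numerical Analysis}, 39(4):2069--2095, 2019.

\bibitem[Guo et~al.(2024)]{gmp}
H.~Guo, J.~J. Maul\'en, and J.~Peypouquet.
A speed restart scheme for a dynamical system with Hessian-driven damping and three constant coefficients.
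arXiv:2412.06691, 2024.

\bibitem[Maul\'en and Peypouquet(2023)]{mp}
J.~J. Maul\'en and J.~Peypouquet.
A speed restart scheme for a dynamics with Hessian driven damping.
arXiv:2301.12240, 2023.

\bibitem[Maul\'en et~al.(2025)]{mgp}
J.~J. Maul\'en, H.~Guo, and J.~Peypouquet.
Towards faster first order methods: A continuous-time model to interpolate between speed and function value restart.
arXiv:2506.11267, 2025.

\bibitem[Morteza and Wright(2026)]{mw}
P.~Morteza and S.~Wright.
When are Nesterov trajectories eventually locally minimizing?
arXiv:2610.33341, 2026.

\bibitem[Nesterov(1983)]{nesterov}
Y.~Nesterov.
A method of solving a convex programming problem with convergence rate $O(1/k^2)$.
\emph{Soviet Mathematics Doklady}, 27(2):372--376, 1983.

\bibitem[Nesterov(2013)]{nesterov13}
Y.~Nesterov.
Gradient methods for minimizing composite functions.
\emph{Mathematical Programming}, 140(1):125--161, 2013.

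\bibitem[O'Donoghue and Cand\`es(2015)]{oc}
B.~O'Donoghue and E.~J. Cand\`es.
Adaptive restart for accelerated gradient schemes.
\emph{Foundations of Computational Mathematics}, 15(3):715--732, 2015.

\bibitem[Su et~al.(2016)]{sbc}
W.~Su, S.~Boyd, and E.~J. Cand\`es.
A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights.
\emph{Journal of Machine Learning Research}, 17(153):1--43, 2016. arXiv:1503.01243.

\bibitem[Wang(2017)]{wang}
Y.~Wang.
Asymptotic analysis via stochastic differential equations of gradient descent algorithms in statistical and computational paradigms.
arXiv:1711.09514, 2017.

\end{thebibliography}
\end{document}
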